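# Joint analyticity of weighted central paths and their ramification in generic families of SDP problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the end of the central path depends on the data of a semidefinite programming (SDP) problem. We assume only linearly independent constraints and primal and dual strict feasibility. The set of such data is divided into finitely many immersed analytic manifolds, called strata, and the codimension of each is computed. Each stratum has an integer $\rho$ such that the weighted path defined by $XS+SX=2t^\rho W$ is analytic at $t=0$, jointly in $t$, the weight $W\succ0$ and the data in the stratum. No smaller exponent works for any of these paths. The data with $\rho>2^{r-1}$ have codimension at least $\lfloor(2r^3+9r^2+22r)/24\rfloor$, and for every $r\ge1$ equality holds in suitable dimensions. This determines the largest $\rho$ that occurs in generic $k$-parameter families of problems of unrestricted size. Finally, for almost every linear matrix inequality in $m$ variables, every objective satisfying our assumptions has $\log_2\rho\le(12m)^{1/3}$. When the matrix order is unrestricted, this bound is sharp up to an additive constant.

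**Key words:** Semidefinite programming, weighted central path, limiting behavior, ramification index, stratification, genericity.

**AMS subject classification:** 90C22, 90C31, 90C51, 14P10.

## 1 Introduction

This paper concerns the behavior, as $\nu\downarrow0$, of the central path $(X(\nu),S(\nu),y(\nu))$ of an SDP problem and of the weighted paths defined by $XS+SX=2\nu W$. We regard these paths as functions of $\nu$, $W$ and the problem data together. All problems are assumed to have linearly independent constraints and to be primal and dual strictly feasible.

Under strict complementarity, Halická [8] proved that the central path is analytic at $\nu=0$, and Preiß and Stoer [15] and Lu and Monteiro [11] treated the weighted paths. Our starting point is the work of da Cruz Neto, Ferreira and Monteiro [6] on problems that lack strict complementarity but whose degenerate diagonal blocks are $\mathcal O(\sqrt\nu)$. For this class they characterized the limit of the central path, proved analyticity in $\nu^{1/4}$, and obtained the order of convergence $\sqrt\nu$.

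For general problems with $m$ constraints and matrices of order $n$, Basu and Mohammad-Nezhad proved convergence of order $\nu^{1/\gamma}$ with $\gamma=2^{\mathcal O(m+n^2)}$ [2], and analyticity in $\nu^{1/\rho}$ with $\rho=2^{\mathcal O(m^2+n^2m+n^4)}$ [3]. The least such $\rho$ is the *ramification index*. Recently, Mohammad-Nezhad, Sampourmahani and Terlaky [12] showed that one exponent serves all weights in a ball around the identity. They point out that their theorem gives neither joint analyticity in the parameter and the weight nor derivative bounds uniform in the weight. These results concern one problem at a time. For varying data, strict complementarity is known to be generic [1], Pataki [14] has parametrized the problems that lack it, and Bellon et al. [4] have classified the behavior of the optimal set in one-parameter families.

Our main result, Theorem 2, extends the analyticity theorem of [6] to all problems and all weights. The analyticity is joint in $\nu^{1/\rho}$, the weight and the data, provided the data move within one of finitely many strata. In particular, it supplies the joint analyticity missing from [12] and shows that all weighted paths of a problem have the same ramification index.

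We also compute the codimension of every stratum. This gives the largest ramification index in generic $k$-parameter families, taken over all $n$ and $m$. Its first values are as follows.

| number of parameters $k$ | 0 | 1–3 | 4–7 | 8–14 | 15–23 | 24–36 |
|---|---|---|---|---|---|---|
| largest $\rho$ | 1 | 2 | 4 | 8 | 16 | 32 |

The class of [6] is exactly the class with $\rho=2$. Together with the strictly complementary problems, it therefore exhausts generic families with at most three parameters, but not those with four.

Several of our tools have earlier sources. Scaling the path, putting the constraints in triangular form and applying the implicit function theorem is the method of [6, 8, 15]. Our proof that the Jacobian is nonsingular adapts the known argument for $\nu>0$ (see [16]). The examples are variants of the chains in [10, 17]. The construction of strata from flags and Schubert cells is analogous to Hesselink's stratification in invariant theory [9].

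The paper proceeds as follows. Section 2 states the assumptions and attaches an exponent matrix to each problem. Section 3 constructs the strata and finds their codimensions. Section 4 proves joint analyticity. Section 5 gives the sharp relation between ramification and codimension. Section 6 applies these results to generic families and to generic linear matrix inequalities.

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\mathcal S^n_{++}$ for the positive definite ones, and $P\bullet Q=\operatorname{tr}P^TQ$. The submatrix of $X$ with rows in $J$ and columns in $K$ is $X_{JK}$. We put $E_{ii}=e_ie_i^T$, and $E_{ij}=e_ie_j^T+e_je_i^T$ for $i\ne j$. For $H\in\mathcal S^n$ and $\nu>0$, let $\nu^H=\exp((\log\nu)H)$. For functions of $\nu$, the symbols $\mathcal O$ and $\Theta$ refer to $\nu\downarrow0$. A function of $t>0$ is *analytic at* $0$ if it extends analytically to a neighborhood of $0$.

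We use two standard facts. First, a semialgebraic function of $\nu>0$ either vanishes for all small $\nu$ or is asymptotic to $c\nu^a$ with $c\neq0$ and $a$ rational (see [5]). In particular, it converges as $\nu\downarrow0$ if it is bounded. Second, the image of a second countable manifold under a $C^1$ map into a Euclidean space of larger dimension has Lebesgue measure zero.

## 2 Preliminaries

This section introduces the problems and paths under study. It then shows that every central path is governed by a single matrix of exponents.

The data $d=(\mathbb A,b,C)$, where $\mathbb AX=(A_i\bullet X)_{i=1}^m$, range over $\mathfrak E=(\mathcal S^n)^m\times\Re^m\times\mathcal S^n$. They define the pair

$$(P)\quad\min\{C\bullet X:\mathbb AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\mathbb A^*y+S=C,\ S\succeq0\}.$$

We write $M=\operatorname{span}\{A_1,\dots,A_m\}$. Let $\mathcal D\subset\mathfrak E$ be the open set of data satisfying:

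**A1)** $A_1,\dots,A_m$ are linearly independent;

**A2)** $(P)$ has a feasible $X\succ0$ and $(D)$ has a feasible $S\succ0$.

For $d\in\mathcal D$, $W\succ0$ and $\nu>0$, the system

$$\mathbb AX=b,\qquad \mathbb A^*y+S=C,\qquad XS+SX=2\nu W,\qquad X,S\succ0\tag{1}$$

has a unique solution $(X,S,y)(d,W,\nu)$; see [13, 15] or [12, Proposition 5.1].

The choice $W=I$ gives the central path, written $(X(\nu),S(\nu),y(\nu))$ when $d$ is understood. It satisfies $X(\nu)S(\nu)=\nu I$, and $X(\nu)$ maximizes $\log\det X-C\bullet X/\nu$ over the strictly feasible set. The central point is semialgebraic in $(d,\nu)$. It is also analytic on $\mathcal D\times(0,\infty)$, because the Jacobian of its defining equations is nonsingular [10, Chapter 3].

We call two data *equivalent* if they differ by an invertible linear recombination of the equations $A_i\bullet X=b_i$ and by the addition of an element of $M$ to $C$. Equivalent data have the same $X$ and $S$ in (1).

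For invertible $P$, let $d[P]=((P^TA_iP)_i,b,P^TCP)$. Its central path is $(P^{-1}X(\nu)P^{-T},P^TS(\nu)P,y(\nu))$. If $P$ is orthogonal, the weighted paths transform in the same way, with $W$ replaced by $P^TWP$.

Any two feasible pairs satisfy $(X-X')\bullet(S-S')=0$, that is,

$$X'\bullet S+X\bullet S'=X\bullet S+X'\bullet S'.\tag{2}$$

**Lemma 1.** For every $d\in\mathcal D$ there is a unique $H=H(d)\in\mathcal S^n$ such that

$$\tilde X(\nu)\equiv\nu^{-H/2}X(\nu)\nu^{-H/2}$$

converges to a positive definite matrix $\tilde X_0$ as $\nu\downarrow0$. The eigenvalues of $H$ are rational and lie in $[0,1]$.

*Proof.* For $\nu'\le\nu$, identity (2) gives $X(\nu')\bullet X(\nu)^{-1}+S(\nu')\bullet S(\nu)^{-1}\le2n$. Hence

$$X(\nu')\preceq2nX(\nu),\qquad S(\nu')\preceq2nS(\nu).\tag{3}$$

In particular, $X(\nu)$ and $\nu X(\nu)^{-1}$ are bounded on $(0,1]$. So for each $v\ne0$ we have $v^TX(\nu)v=\Theta(\nu^{o(v)})$ with a rational $o(v)\in[0,1]$.

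The sets $V_a=\{v:v^TX(\nu)v=\mathcal O(\nu^a)\}$ are nested subspaces, so $o$ takes finitely many values. For each value $a$, let $H$ act as multiplication by $a$ on the orthogonal complement of $\bigcup_{a'>a}V_{a'}$ in $V_a$. An eigenvector $v$ of $H$ with eigenvalue $a$ then has $o(v)=a$.

In an orthonormal eigenbasis of $H$, the positive definite matrix $\tilde X(\nu)$ has bounded diagonal. Being bounded and semialgebraic, it converges to some $\tilde X_0\succeq0$. Moreover, $v^T\tilde X_0v>0$ for every eigenvector $v$ of $H$.

Taking $\nu'=\nu/4$ in (3), scaling and passing to the limit gives $2^{-H}\tilde X_02^{-H}\preceq2n\tilde X_0$. Thus the null space of $\tilde X_0$ is invariant under $2^{-H}$. If it were nonzero, it would contain an eigenvector of $H$. Therefore $\tilde X_0\succ0$.

Finally, any $H$ with the stated property satisfies $v^TX(\nu)v=\Theta(\|\nu^{H/2}v\|^2)$. So $V_a$ is the sum of its eigenspaces with eigenvalues at least $a$, and this determines $H$. □

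We call the eigenvalues $\alpha_1\le\dots\le\alpha_n$ of $H(d)$ the *exponents* of $d$, and denote their least common denominator by $\rho$. The distinct exponents in the open interval $(0,1)$ are denoted by $a_1<\dots<a_r$, and their multiplicities by $n_1,\dots,n_r$.

Since

$$X(\nu)=\nu^{H/2}\tilde X(\nu)\nu^{H/2},\qquad S(\nu)=\nu^{(I-H)/2}\tilde X(\nu)^{-1}\nu^{(I-H)/2},\tag{4}$$

the pair $(X(\nu),S(\nu))$ converges to a pair $(X^*,S^*)$ whose ranges are $\operatorname{Null}(H)$ and $\operatorname{Null}(I-H)$. This limit is maximally complementary [7], so strict complementarity holds exactly when $r=0$. For $r\ge1$, the degenerate diagonal blocks of $X(\nu)$ and $S(\nu)$ have norms $\Theta(\nu^{a_1})$ and $\Theta(\nu^{1-a_r})$. The class of [6] is therefore given by $r=1$ and $a_1=1/2$, or equivalently by $\rho=2$.

The following observation will be used twice.

**Lemma 2.** If $X\succ0$, $U\in\Re^{n\times n}$ has only real eigenvalues and $UX+XU^T=0$, then $U=0$.

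*Proof.* The matrix $X^{-1/2}UX^{1/2}$ is skew-symmetric and has only real eigenvalues, so it vanishes. □

## 3 Stratification of the data

In this section we group the data according to their exponents and to the position of $M$ relative to $H$. We show that each group is a manifold and find its dimension.

Fix $H\in\mathcal S^n$ with $0\preceq H\preceq I$, and let

$$\mathcal S_w=\{Z\in\mathcal S^n:HZ+ZH=2wZ\}.$$

Elements of $\mathcal S_w$ are said to have *degree* $w$, and they satisfy $\nu^{H/2}Z\nu^{H/2}=\nu^wZ$. If $H=\operatorname{Diag}(\alpha)$, then $E_{ij}$ has degree $(\alpha_i+\alpha_j)/2$. Hence $\mathcal S^n$ is the orthogonal sum of the $\mathcal S_w$, $0\le w\le1$. Let $\pi_w$ be the orthogonal projection onto $\mathcal S_w$, and let $\mathcal S_{\ge w}$ and $\mathcal S_{\le w}$ be the corresponding partial sums.

For data satisfying **A1**, define

$$M^0_w=\pi_w(M\cap\mathcal S_{\ge w}),\qquad M^0=\bigoplus_wM^0_w,\qquad m_w=\dim M^0_w,\qquad l_w=\dim\mathcal S_w-m_w.$$

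Then $\dim(M\cap\mathcal S_{\ge w})=\sum_{u\ge w}m_u$, and $\dim M^0=m$.

**Definition 1.** The *type* $\tau$ of $d\in\mathcal D$ consists of its exponents and of the numbers $m_w$ computed with $H=H(d)$. The *stratum* $\Sigma_\tau$ is the set of all data of type $\tau$. Only types that occur are considered.

**Definition 2.** Data $d\in\mathfrak E$ are in *normal form* for $H$ if there are numbers $w_1,\dots,w_m$ such that:

a) $A_i\in\mathcal S_{\ge w_i}$, and the leading parts $A_i^0=\pi_{w_i}A_i$ are linearly independent;

b) $b_i=0$ whenever $w_i>0$, and $C\in\mathcal S_1$.

The *leading problem* is then $d_0=((A_i^0)_i,b,C)$. Its constraint matrices form a basis of $M^0$.

**Lemma 3.** The following statements hold:

i) every $d\in\mathcal D$ is equivalent to data in normal form for $H(d)$;

ii) if $d$ is in normal form for $H$, then $d_0\in\mathcal D$ if and only if $d\in\mathcal D$ and $H(d)=H$; in that case $\tilde X_0=X(d_0,I,1)$.

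*Proof.* For i), recombine the equations so that their leading parts form a basis of $M^0$. By (4), $X^*\in\mathcal S_0$ and $S^*\in\mathcal S_1$. Hence $b_i=A_i\bullet X^*=0$ when $w_i>0$, and we may replace $C$ by $S^*$.

For ii), put

$$d_\nu=\Big(\big(\textstyle\sum_{w\ge w_i}\nu^{w-w_i}\pi_wA_i\big)_i,\ b,\ C\Big).$$

These data arise from $d[\nu^{H/2}]$ on dividing the $i$-th equation by $\nu^{w_i}$ and the objective by $\nu$. So, for $\nu>0$, we have $d_\nu\in\mathcal D$ if and only if $d\in\mathcal D$, and then

$$\nu^{-H/2}X(\nu)\nu^{-H/2}=X(d_\nu,I,1).\tag{5}$$

Also, $d_\nu\to d_0$ as $\nu\downarrow0$.

If $d_0\in\mathcal D$, then $d\in\mathcal D$ because $\mathcal D$ is open. The matrix (5) converges to $X(d_0,I,1)\succ0$, so $H(d)=H$.

Conversely, suppose that $d\in\mathcal D$ and $H(d)=H$. The pair $(\tilde X(\nu),\tilde X(\nu)^{-1})$ is feasible for $d_\nu$, and the associated multipliers converge because the $A_i^0$ are independent. Thus $(\tilde X_0,\tilde X_0^{-1})$ is strictly feasible for $d_0$. □

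**Lemma 4.** For every $d\in\mathcal D$, the following statements hold:

i) each $a\in\{a_1,\dots,a_r\}$ satisfies $l_a\ge1$ and $m_a\ge1$, and is the mean of two distinct exponents;

ii) $\rho\le2^r$.

*Proof.* Take $d$ in normal form. Feasibility of $(\tilde X_0,\tilde X_0^{-1})$ for $d_0$ gives $\pi_a\tilde X_0\perp M_a^0$ and $\pi_a(\tilde X_0^{-1})\in M_a^0$. Both matrices have a positive definite diagonal block on $\operatorname{Null}(H-aI)$. So both are nonzero, and $l_a,m_a\ge1$. Since they are orthogonal, $\mathcal S_a$ cannot consist of that diagonal block alone. This proves i).

Statement ii) is clear for $r=0$. For $r\ge1$, statement i) shows that $a_0=0$ and $a_{r+1}=1$ are exponents, and that

$$2a_k=a_{i(k)}+a_{j(k)},\qquad i(k)<k<j(k),\qquad k=1,\dots,r.$$

This is a linear system for $(a_1,\dots,a_r)$ with an integer right-hand side and an integer matrix $2(I-\Pi)$, where $\Pi$ is substochastic. From every $k$, iterating $j(\cdot)$ leads out of $\{1,\dots,r\}$. Hence $\Pi$ has spectral radius less than one, and

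$$\det(I-\Pi)=\exp\Big(-\sum_{h\ge1}\operatorname{tr}(\Pi^h)/h\Big)\in(0,1].$$

By Cramer's rule, $\rho$ divides the positive integer $2^r\det(I-\Pi)$, which is at most $2^r$. □

In particular, there are finitely many types for given $n$ and $m$. We next describe the part of a stratum on which $H$ is constant.

**Lemma 5.** Let $\bar d\in\Sigma_\tau$ and $H=H(\bar d)$. Then $\mathcal C=\{d\in\Sigma_\tau:H(d)=H\}$ is an analytic submanifold of $\mathfrak E$ of codimension

$$\sum_{u<w}l_um_w+\sum_{u<1}l_u+\sum_{w>0}m_w.\tag{6}$$

Near $\bar d$, the operations that bring $d\in\mathcal C$ to a normal form $\hat d$ can be chosen analytic in $d$, with constant $w_1,\dots,w_m$.

*Proof.* Choose orthonormal bases $G_1,\dots,G_m$ of the space $M^0$ of $\bar d$ and $(F_j)$ of its orthogonal complement, with $G_i\in\mathcal S_{w_i}$ and $F_j\in\mathcal S_{u_j}$. Put $G_0=0$ and $w_0=1$.

At $\bar d$, the orthogonal projection of $M$ to $M^0$ is bijective. Indeed, the lowest nonzero component of a nonzero $A\in M$ lies in $M^0$ and has positive inner product with $A$. Hence every $d\in\mathfrak E$ near $\bar d$ can be written uniquely as

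$$A_k=\sum_{i=1}^mR_{ki}\hat A_i,\qquad b=R\hat b,\qquad C=\hat A_0+\sum_{i=1}^m\eta_i\hat A_i,\tag{7}$$

where $R$ is invertible and $\hat A_i=G_i+\sum_j\Gamma_{ij}F_j$ for $0\le i\le m$. The quantities $(R,\Gamma,\hat b,\eta)$ are analytic local coordinates on $\mathfrak E$. We claim that near $\bar d$ the set $\mathcal C$ is defined by

$$\Gamma_{ij}=0\quad(0\le i\le m,\ u_j<w_i),\qquad\quad\hat b_i=0\quad(1\le i\le m,\ w_i>0).\tag{8}$$

Let $d\in\mathcal C$. If $\sum_{i\ge1}y_i\hat A_i\in\mathcal S_{\ge w}$, taking inner products with the $G_i$ shows that $y_i=0$ for $w_i<w$. Since $M\cap\mathcal S_{\ge w}$ has dimension $\#\{i\ge1:w_i\ge w\}$, it follows that $\hat A_i\in\mathcal S_{\ge w_i}$ for $i\ge1$. Next, write $S^*=\hat A_0+\sum_{i\ge1}y_i\hat A_i\in\mathcal S_1$. Again $y_i=0$ for $w_i<1$, so $\hat A_0\in\mathcal S_1$. Finally, $\hat b_i=\hat A_i\bullet X^*$ vanishes for $w_i>0$. Thus (8) holds.

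Conversely, if (8) holds, then $\hat d=((\hat A_i)_{i\ge1},\hat b,\hat A_0)$ is in normal form and is equivalent to $d$. Its leading problem depends continuously on $d$. By Lemma 3, this leading problem lies in $\mathcal D$ for $d=\bar d$, and hence for nearby $d$. Lemma 3 then gives $d\in\mathcal C$.

Counting the equations (8) yields (6). □

**Theorem 1.** For each type $\tau$, the graph $\{(d,H(d)):d\in\Sigma_\tau\}$ is an analytic submanifold of $\mathfrak E\times\mathcal S^n$, and its projection to $\mathfrak E$ is an injective immersion. Its dimension is $\dim\mathfrak E-c(\tau)$, where

$$c(\tau)=l_0+m_1+\sum_{u<w}l_um_w+\sum_{k=1}^r\binom{n_k+1}{2}.\tag{9}$$

*Proof.* Let $\bar d$, $H$ and $\mathcal C$ be as in Lemma 5. We may assume that $H=\operatorname{Diag}(\alpha)$. The symmetric matrices with spectrum $\alpha$ form a compact analytic manifold of dimension $f=\#\{i<j:\alpha_i\ne\alpha_j\}$. On a neighborhood $\mathcal U$ of $H$ in this manifold, choose an analytic family of orthogonal matrices with $Q(H)=I$ and $Q(H')^THQ(H')=H'$.

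Since $H(d[Q])=Q^TH(d)Q$ for orthogonal $Q$, the analytic diffeomorphism

$$(d,H')\mapsto(d[Q(H')],H')\tag{10}$$

of $\mathfrak E\times\mathcal U$ carries $\mathcal C\times\mathcal U$ onto the part of the graph over $\mathcal U$. So the graph is a submanifold, and $c(\tau)$ equals (6) minus $f$. Formula (9) follows from

$$\sum_{u<1}l_u+\sum_{w>0}m_w=l_0+m_1+\sum_{0<w<1}\dim\mathcal S_w=l_0+m_1+f+\sum_{k=1}^r\binom{n_k+1}2.$$

It remains to show that the projection is an immersion. Suppose that a tangent vector $(\dot d,\dot H)$ to $\mathcal C\times\mathcal U$ at $(\bar d,H)$ is mapped to zero in $\mathfrak E$. Let $\xi$ be the derivative of $Q$ along $\dot H$. Then $\xi$ is skew-symmetric, $\dot H=H\xi-\xi H$, and $\dot d$ is the velocity at $\epsilon=0$ of the curve $\bar d[\exp(-\epsilon\xi)]$. The derivative of $X(\cdot,I,\nu)$ along $\dot d$ is therefore $\xi X(\nu)+X(\nu)\xi^T$.

On the other hand, $\dot d$ is tangent to $\mathcal C$, where (5) holds with right-hand side $X(\hat d_\nu,I,1)$. Both $\hat d_\nu$ and its derivative along $\dot d$ converge as $\nu\downarrow0$, and $\hat d_0\in\mathcal D$. So the derivative of (5) along $\dot d$ stays bounded:

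$$\xi_\nu\tilde X(\nu)+\tilde X(\nu)\xi_\nu^T=\mathcal O(1),\qquad \xi_\nu\equiv\nu^{-H/2}\xi\nu^{H/2}.$$

If $\dot H\ne0$, then $\gamma=\max\{(\alpha_i-\alpha_j)/2:\xi_{ij}\ne0\}$ is positive, and $\nu^\gamma\xi_\nu$ converges to a nonzero strictly triangular matrix $U$. This matrix satisfies $U\tilde X_0+\tilde X_0U^T=0$, contrary to Lemma 2. Hence $\dot H=0$, and so $\xi=0$ and $\dot d=0$. □

From now on, $\Sigma_\tau$ carries the topology and analytic structure of this graph. It is thus an immersed submanifold of $\mathfrak E$ of codimension $c(\tau)$. We do not claim that it is embedded.

## 4 Joint analyticity of the weighted central paths

We now prove the main result. Some restriction on the motion of the data is unavoidable, since even in linear programming the limit of the central path is not continuous on $\mathcal D$. The theorem lets the data move freely in a stratum, and leave it by a small multiple of $\nu$.

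**Theorem 2.** Let $\tau$ be a type, let $\rho$ be the least common denominator of its exponents, and let $\bar d\in\Sigma_\tau$ and $\bar W\succ0$. Then the following statements hold:

i) the map

$$(d,W,\Delta,t)\mapsto(X,S,y)(d+t^\rho\Delta,\,W,\,t^\rho),\qquad t>0,$$

extends analytically to a neighborhood of $(\bar d,\bar W,0,0)$ in $\Sigma_\tau\times\mathcal S^n_{++}\times\mathfrak E\times\Re$;

ii) for a positive integer $p$, the path $t\mapsto(X,S,y)(\bar d,\bar W,t^p)$ is analytic at $0$ if and only if $\rho$ divides $p$.

*Proof.* Since $y$ is an analytic function of $S$ and the data, it suffices to consider $X$ and $S$. By (10) and orthogonal invariance, we may restrict $d$ to $\mathcal C$ and assume that $H=\operatorname{Diag}(\alpha)$.

Apply to $d+\nu\Delta$ the operations of Lemma 5 that bring $d$ to normal form, with the same coefficients $R$ and $\eta$. The result is $\hat d+\nu\hat\Delta$, where $\hat\Delta$ is linear in $\Delta$ and analytic in $d$. We may therefore assume that $d$ is in normal form with fixed $w_i$. Write $\Delta=((\Delta A_i)_i,\Delta b,\Delta C)$.

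*The scaled system.* The numbers $k_i=\rho\alpha_i$ and $2\rho w_i$ are integers. For real $z\ne0$ of either sign, put $\nu=z^{2\rho}$ and $D=\operatorname{Diag}(z^{k_1},\dots,z^{k_n})$. Substitute

$$X=D\tilde XD,\qquad S=\nu D^{-1}\tilde SD^{-1},\qquad y_i=z^{2\rho(1-w_i)}\tilde y_i,\tag{11}$$

and define

$$\tilde A_i=z^{-2\rho w_i}D(A_i+\nu\Delta A_i)D,\quad \tilde b_i=z^{-2\rho w_i}(b_i+\nu\Delta b_i),\quad\tilde C=\nu^{-1}D(C+\nu\Delta C)D.$$

By Definition 2, these data are polynomials in $z$ whose coefficients are analytic in $(d,\Delta)$. At $(d,\Delta,z)=(\bar d,0,0)$ they equal the leading problem $\bar d_0$.

With $Y=\tilde X\tilde S$ we have $XS=\nu DYD^{-1}$. Multiplying the $(i,j)$ entry of the third equation in (1) by $z^{k_j-k_i}/\nu$, we find that the equations in (1) are equivalent to

$$\begin{gathered}\tilde{\mathbb A}\tilde X=\tilde b,\qquad\tilde{\mathbb A}^*\tilde y+\tilde S=\tilde C,\\ Y_{ij}+z^{2(k_j-k_i)}Y_{ji}=2z^{k_j-k_i}W_{ij}\qquad(i\le j).\end{gathered}\tag{12}$$

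This square system is analytic also at $z=0$. Partition all matrices into blocks according to the distinct exponents. At $z=0$, the last line of (12) says that $Y$ is block lower triangular and that its diagonal blocks satisfy $Y_{aa}+Y_{aa}^T=2W_{aa}$.

*A solution at $z=0$.* Fix $(d,W,\Delta)=(\bar d,\bar W,0)$ and $z>0$. Applying (2) to the weighted point and the central point gives

$$\tilde X\bullet\tilde X(\nu)^{-1}+\tilde X(\nu)\bullet\tilde S=n+\operatorname{tr}\bar W,$$

where $\tilde X(\nu)$ is the scaled central path of Lemma 1. So $\tilde X$ and $\tilde S$ stay bounded as $z\downarrow0$. So does $\tilde y$, because the $A_i^0$ are independent.

Let $(\tilde X,\tilde S,\tilde y)$ now denote an accumulation point. It solves (12) at $z=0$. The diagonal blocks of $Y$ have positive definite symmetric parts, so $Y$ is nonsingular. Hence the semidefinite matrices $\tilde X$ and $\tilde S$ are positive definite.

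*The Jacobian at this solution.* Let $(X',S',y')$ lie in the null space of the Jacobian of (12) with respect to $(\tilde X,\tilde S,\tilde y)$. The first line of (12) gives $X'\bullet S'=0$. The second says that $Y'=X'\tilde S+\tilde XS'$ is block lower triangular with skew-symmetric diagonal blocks.

Consider the block lower triangular matrices $U$ with symmetric diagonal blocks. They form a space of dimension $n(n+1)/2$ and have real eigenvalues. By Lemma 2, the map $U\mapsto U\tilde X+\tilde XU^T$ is a bijection from this space onto $\mathcal S^n$. Choose $U$ with $X'=U\tilde X+\tilde XU^T$. Then

$$0=\sum_a\operatorname{tr}(U_{aa}Y'_{aa})=\operatorname{tr}(UY')=\operatorname{tr}(U^2Y)+\operatorname{tr}(U\tilde XU^T\tilde S)+\tfrac12X'\bullet S'.$$

The first term on the right equals $\sum_a\operatorname{tr}(U_{aa}^2\bar W_{aa})\ge0$, the second equals $\|\tilde S^{1/2}U\tilde X^{1/2}\|_F^2$, and the third vanishes. Hence $U=0$ and $X'=0$.

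Now $Y'=\tilde XS'$ has purely imaginary eigenvalues by its block form, and it is similar to the symmetric matrix $\tilde X^{1/2}S'\tilde X^{1/2}$. So $S'=0$, and then $y'=0$. The Jacobian is nonsingular.

*Conclusion.* By the implicit function theorem, (12) has a solution with $\tilde X,\tilde S\succ0$ that is analytic in $(d,W,\Delta,z)$ near $(\bar d,\bar W,0,0)$. Since $0\le k_i\le\rho$, the matrices $X$ and $S$ in (11) are analytic as well. For $z\ne0$ of either sign, they are positive definite and solve (1) for the data $d+\nu\Delta$ with $\nu=z^{2\rho}$. By the uniqueness of that solution, they are even in $z$. They are therefore analytic in $(d,W,\Delta,t)$ with $t=z^2$, which proves i).

Statement i) gives the sufficiency in ii). For the necessity, (11) shows that $X_{ii}(\bar d,\bar W,\nu)=\Theta(\nu^{\alpha_i})$. Analyticity in $\nu^{1/p}$ thus forces every $p\alpha_i$ to be an integer. □

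By ii), $\rho$ is the ramification index of the central path and of every weighted path. In particular, it is unchanged when $d$ is replaced by $d[P]$. For the class of [6] we have $\rho=2$, so the substitution $\nu=t^4$ used there can be replaced by $\nu=t^2$.

**Corollary 1.** The following statements hold:

i) the limit of $(X,S,y)(d,W,\nu)$ as $\nu\downarrow0$ is an analytic function on $\Sigma_\tau\times\mathcal S^n_{++}$;

ii) uniformly on compact subsets of $\Sigma_\tau\times\mathcal S^n_{++}$, the distance to this limit is $\mathcal O(\nu^{1/\rho})$, and each $t$-derivative of $(X,S,y)(d,W,t^\rho)$ converges as $t\downarrow0$;

iii) if $W=I$ and $d$ is in normal form for $H(d)$, then $X^*=\pi_0\tilde X_0$ and $S^*=\pi_1(\tilde X_0^{-1})$, where

$$\tilde X_0=\operatorname{argmax}\{\log\det X-C\bullet X:\ A_i^0\bullet X=b_i\ (1\le i\le m),\ X\succ0\}.$$

*Proof.* Statements i) and ii) follow from Theorem 2 with $\Delta=0$ and a finite covering. Statement iii) follows from (4) and Lemma 3. □

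## 5 Ramification index and codimension

This section determines how large the codimension of a stratum must be for a given ramification to occur. The answer is expressed by

$$\kappa(r)=\binom{r+1}2+\sum_{1\le h\le r/2}\left[\binom{r+2-2h}2-(r-2h)\right].\tag{13}$$

We have $\kappa(0)=0$, $\kappa(1)=1$ and

$$\kappa(r+2)-\kappa(r)=(r^2+5r+8)/2.\tag{14}$$

By induction, $\kappa(r)=\lfloor(2r^3+9r^2+22r)/24\rfloor$. So $\kappa$ is increasing, its first values are $0,1,4,8,15,24,37$, and

$$r^3\le12\kappa(r)\le(r+2)^3.\tag{15}$$

**Lemma 6.** A type with $r$ distinct exponents in $(0,1)$ satisfies $c(\tau)\ge\kappa(r)$.

*Proof.* Assume $r\ge1$, so that $a_0=0$ and $a_{r+1}=1$ are exponents. Let $\chi$ be the indicator function of $\{a_1,\dots,a_r\}$. Let $p(w)$ and $q(w)$ count the elements of this set strictly below and strictly above $w$, and put $\phi=\min\{p,q\}$.

By Lemma 4, the numbers $l'_w=l_w-\chi(w)$ and $m'_w=m_w-\chi(w)$ are nonnegative. Expanding the products gives

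$$\sum_{u<w}l_um_w=\binom r2+\sum_w\big(m'_wp(w)+l'_wq(w)\big)+\sum_{u<w}l'_um'_w.\tag{16}$$

Moreover,

$$l'_w+m'_w=\dim\mathcal S_w-2\chi(w)\ge\#\{0\le i<j\le r+1:a_i+a_j=2w\}-\chi(w).$$

Since the last sum in (9) is at least $r$, we obtain

$$c(\tau)\ge\binom{r+1}2+\sum_{0\le i<j\le r+1}\phi\Big(\frac{a_i+a_j}2\Big)-\sum_{k=1}^r\phi(a_k).$$

Here $\phi((a_i+a_j)/2)\ge\min\{i,r+1-j\}$ and $\phi(a_k)=\min\{k-1,r-k\}$. For $1\le h\le r/2$, the first minimum is at least $h$ for exactly $\binom{r+2-2h}2$ pairs, and the second for exactly $r-2h$ indices. Neither minimum exceeds $r/2$. Summing over $h$ gives (13). □

The bound is attained when each exponent is the mean of the two preceding ones.

**Example 1.** Let $r,\beta\ge1$ and $\theta_s=\frac23\big(1-(-\frac12)^s\big)$. Thus $\theta_0=0$, $\theta_1=1$ and $\theta_{s+2}=(\theta_s+\theta_{s+1})/2$.

Index the matrices by $\Lambda=\{0,\dots,r+1\}\cup B'$, where $B'$ consists of $\beta-1$ further indices. Call a pair $(s,s')$ with $0\le s<s'\le r+1$ *spare* if it is not one of $(0,1),\dots,(r-1,r)$. The problem $P(r,\beta)$ is to minimize $X_{11}$ over $X\succeq0$ subject to

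$$\begin{aligned}&X_{00}=1,\\ &X_{s+2,s+2}=X_{s,s+1}&&(0\le s\le r-1),\\ &X_{ss'}=0&&((s,s')\text{ spare},\ s\text{ even}),\\ &X_{vv'}=I_{vv'}&&(v\in B',\ v'\in\Lambda),\end{aligned}$$

where each unordered pair in the last line is used once. Let $H$ be diagonal, with entry $\theta_s$ at $s$ and entry $0$ on $B'$.

The second line has the constraint matrices $2E_{s+2,s+2}-E_{s,s+1}$. The null space of $\mathbb A$ has an orthogonal basis consisting of $E_{11}$, the matrices $E_{s+2,s+2}+E_{s,s+1}$ for $0\le s\le r-1$, and the $E_{ss'}$ for spare pairs with $s$ odd. We call $2E_{s+2,s+2}-E_{s,s+1}$ and $E_{s+2,s+2}+E_{s,s+1}$ *links*. Both have degree $\theta_{s+2}$.

**Lemma 7.** The data of $P(r,\beta)$ lie in $\mathcal D$ and have exponent matrix $H$. They satisfy $\rho=2^r$ and $c(\tau)=\kappa(r)$.

*Proof.* Each constraint matrix lies in a single $\mathcal S_w$. The data are in normal form for $H$ and coincide with their leading problem.

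Start from $E_{00}+E_{11}+\sum_{v\in B'}E_{vv}$. For $s=0,\dots,r-1$ in turn, add a sufficiently small positive multiple of $E_{s+2,s+2}+E_{s,s+1}$. Each step enlarges the positive definite block by one index, so the result is strictly feasible for $(P)$. The same construction with $2E_{s+2,s+2}-E_{s,s+1}$ gives a strictly feasible $S$ for $(D)$. By Lemma 3, the exponent matrix is $H$.

All exponents lie in $2^{-r}\mathbb Z$, and $|\theta_{r+1}-\theta_r|=2^{-r}$. Hence $\rho=2^r$.

We evaluate (9) by means of (16). The links account for $\chi$, so $m'_w$ and $l'_w$ count the remaining constraint matrices and null space basis matrices of degree $w$. The $\theta_s$ increase to $2/3$ for even $s$ and decrease to $2/3$ for odd $s$. For $s<s'$, the degree $w$ of $E_{ss'}$ satisfies

$$\frac{w-2/3}{\theta_s-2/3}=\frac{1+(-1/2)^{s'-s}}2\in\Big[\frac14,\frac58\Big].$$

For even $s$, this gives $\theta_s<w\le\theta_{s+2}<2/3$ and $p(w)=s/2$. For odd $s$, it gives $2/3<\theta_{s+2}\le w<\theta_s$ and $q(w)=(s-1)/2$. The matrix $E_{00}$ and the constraints involving $B'$ have degree at most $1/2$, where $p=0$. The matrix $E_{11}$ has degree $1$, where $q=0$.

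Thus $m'$ is supported below $2/3$ and $l'$ above $2/3$, and the last sum in (16) vanishes. Also $l_0=m_1=0$ and every $n_k=1$. Therefore

$$c(\tau)=\binom{r+1}2+\sum_{(s,s')\text{ spare}}\lfloor s/2\rfloor.$$

The number of spare pairs with $s\ge2h$ is $\binom{r+2-2h}2-(r-2h)$ for $1\le h\le r/2$, and zero for larger $h$. So $c(\tau)=\kappa(r)$. □

**Theorem 3.** Let $r\ge1$. Then the following statements hold:

i) for all $n$ and $m$, the set $\{d\in\mathcal D:\rho>2^{r-1}\}$ is a finite union of strata, each of codimension at least $\kappa(r)$;

ii) for every $n\ge r+2$, there are an $m$ and a stratum of codimension exactly $\kappa(r)$ on which $\rho=2^r$.

*Proof.* If $\rho>2^{r-1}$, then by Lemma 4 there are at least $r$ distinct exponents in $(0,1)$. Lemma 6 gives i). Lemma 7 with $\beta=n-r-1$ gives ii). □

A large ramification index does not by itself make convergence slow. The next lemma shows that the order $\nu^{1/\rho}$ in Corollary 1 is attained at a slightly larger codimension.

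**Lemma 8.** For every $r\ge1$, there are data in $\mathcal D$ with $n=r+3$, $\rho=2^r$ and $c(\tau)<\kappa(r+2)$ such that $\|X(\nu)-X^*\|=\Theta(\nu^{1/\rho})$.

*Proof.* Let $\sigma$ be the even and $\sigma'$ the odd element of $\{r,r+1\}$. Then $\sigma\ge2$ and $\delta\equiv\theta_{\sigma'}-\theta_\sigma=2^{-r}$. We make two changes in $P(r,2)$, where $B'=\{v\}$. We replace the equations $X_{00}=1$ and $X_{vv}=1$ by $X_{00}+X_{vv}=2$. We also replace the constraint link of degree $\theta_\sigma$ by

$$A=2E_{\sigma\sigma}-E_{\sigma-2,\sigma-1}+2E_{\sigma'\sigma'}.$$

The new data are in normal form for the same $H$. The matrices constructed in Lemma 7 are strictly feasible for their leading problem. So the exponent matrix is again $H$, and $\rho=2^r$.

The only quantity in (9) whose change has an effect is $l_0$, which rises from $0$ to $1$. Since $\dim\mathcal S_0=3$ and $\sum_{w>0}l_w\ge r+1$, relation (14) gives

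$$c(\tau)=\kappa(r)+1+\sum_{w>0}m_w\le\kappa(r)+1+\binom{r+4}2-3-(r+1)<\kappa(r+2).$$

Let $\mathcal L(Z)=Z-(HZ+ZH)/2$. On the central path, $\mathcal L(S)\bullet X=\nu\operatorname{tr}(I-H)$. To evaluate the left-hand side, write $S$ as $C$ plus a combination of the constraint matrices. We have $\mathcal L(C)=0$, and a constraint of a single degree with zero right-hand side contributes nothing.

Two terms remain. The matrix $E_{00}+E_{vv}$ has coefficient $S_{vv}$, which equals $\nu/X_{vv}$ because row $v$ of $X$ vanishes off the diagonal. It contributes $2\nu/X_{vv}$. The matrix $A$ has coefficient $S_{\sigma\sigma}/2$, and $\mathcal L(A)=(1-\theta_\sigma)A-2\delta E_{\sigma'\sigma'}$. It contributes $-\delta S_{\sigma\sigma}X_{\sigma'\sigma'}$. Hence

$$\frac2{X_{vv}(\nu)}=\operatorname{tr}(I-H)+\frac{\delta\,S_{\sigma\sigma}(\nu)X_{\sigma'\sigma'}(\nu)}\nu.$$

By (4), the last term is $\Theta(\nu^\delta)$. Thus $|X_{vv}(\nu)-X^*_{vv}|=\Theta(\nu^\delta)$, and Corollary 1 gives the matching upper bound for the whole matrix. □

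## 6 Generic families and generic linear matrix inequalities

We now apply the preceding results to families of problems. Only the family is assumed generic: the bounds hold for all of its members in $\mathcal D$, including the most degenerate ones.

Define $r^*(k)=\max\{r:\kappa(r)\le k\}$. By (15),

$$(12k)^{1/3}-3<r^*(k)\le(12k)^{1/3}.$$

Lemmas 4 and 6 show that

$$c(\tau)\le k\quad\Longrightarrow\quad\rho\le2^{r^*(k)}.\tag{17}$$

**Theorem 4.** Let $\rho_k=2^{r^*(k)}$. Then the following statements hold:

i) let $\Omega\subset\Re^k$ be open and let $f:\Omega\to\mathfrak E$ be $C^1$; for almost every $v\in\mathfrak E$, all data in $(f(\Omega)+v)\cap\mathcal D$ satisfy $\rho\le\rho_k$, and each of their weighted paths is within $\mathcal O(\nu^{1/\rho_k})$ of its limit;

ii) for every $k\ge1$, there are $n$, $m$ and an affine map $f:\Re^k\to\mathfrak E$ such that every continuous map sufficiently close to $f$, uniformly on the unit ball, takes a value in $\mathcal D$ with $\rho=\rho_k$;

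iii) for every $k\ge8$, statement ii) also holds with the condition $\rho=\rho_k$ replaced by $\|X(\nu)-X^*\|=\Theta(\nu^{4/\rho_k})$.

*Proof.* The vectors $v$ for which $f+v$ meets $\Sigma_\tau$ form the image of $\Sigma_\tau\times\Omega$ under $(d,\omega)\mapsto d-f(\omega)$. If $c(\tau)>k$, this image has measure zero. There are finitely many types, so i) follows from (17) and Corollary 1.

For ii), let $\bar d$ be the data of $P(r^*(k),1)$, whose stratum has codimension $c\le k$. By Theorem 1, a small neighborhood of $\bar d$ in this stratum is the zero set of a submersion $g$ from an open subset of $\mathfrak E$ to $\Re^c$. Choose an affine $f$ with $f(0)=\bar d$ such that the restriction of $g\circ f$ to $\Re^c\times\{0\}$ has an invertible derivative at $0$. This restriction has nonzero Brouwer degree on a small ball. It therefore still has a zero after any sufficiently small continuous perturbation of $f$.

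For iii), note that $r^*(k)\ge3$, and argue in the same way with the data of Lemma 8 for $r=r^*(k)-2$. For these data, the coefficient of $t$ in $X(t^\rho)$ is nonzero. By Theorem 2, it remains nonzero on a neighborhood in the stratum. □

The families of most interest keep $(\mathbb A,C)$ fixed and vary $b$. This amounts to optimizing all linear functions subject to one linear matrix inequality $C-\mathbb A^*y\succeq0$. To obtain lower bounds for such families, we need a criterion ensuring that a perturbation of $(\mathbb A,C)$ can be compensated by a change of $b$.

**Lemma 9.** Let $\bar d=(\mathbb A,b,C)\in\mathcal D$ with $C\notin M$. With degrees taken relative to $H(\bar d)$, put

$$\mathcal T=\sum_{u<w\le1}\big(\operatorname{Null}(\mathbb A)\cap\mathcal S_{\le u}\big)\otimes\big((M+\Re C)\cap\mathcal S_{\ge w}\big).$$

Suppose that the linear map defined by $Z\otimes A\mapsto ZA$ is injective on $\mathcal T$. Then, for every $(\mathbb A',C')$ near $(\mathbb A,C)$, there is a $b'$ such that $(\mathbb A',b',C')$ lies in $\mathcal D$ and has the same ramification index as $\bar d$.

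*Proof.* We use the coordinates (7). After passing to equivalent data, we may assume that $R=I$ and $\eta=0$ at $\bar d$. With $\Gamma$ evaluated at $\bar d$, put $Z_j=F_j-\sum_{i\ge1}\Gamma_{ij}G_i$.

The $Z_j$ are independent elements of $\operatorname{Null}(\mathbb A)$, and $Z_j\in\mathcal S_{\le u_j}$ by (8). The matrices $A_0\equiv C,A_1,\dots,A_m$ are also independent. Hence the tensors $Z_j\otimes A_i$ with $u_j<w_i$ are independent elements of $\mathcal T$. By hypothesis, the corresponding products $Z_jA_i$ are independent.

Differentiating (7) at $\bar d$ and taking inner products with $Z_j$ gives $\dot\Gamma_{ij}=\dot A_i\bullet Z_j$ for $0\le i\le m$. So the derivative of $P\mapsto\Gamma_{ij}(\bar d[P])$ at $P=I$ is

$$\xi\mapsto(\xi^TA_i+A_i\xi)\bullet Z_j=2\operatorname{tr}(Z_jA_i\xi).$$

For $u_j<w_i$, these functionals on $\Re^{n\times n}$ are independent. The coordinates $\Gamma$ do not involve $b$. By the implicit function theorem, every $(\mathbb A',C')$ near $(\mathbb A,C)$ therefore satisfies the equations for $\Gamma$ in (8) after a congruence by some $P$ near $I$.

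Choose $b'$ so that the coordinate $\hat b$ of $(\mathbb A',b',C')[P]$ equals that of $\bar d$. These data are near $\bar d$ and satisfy (8), so they lie in $\mathcal C$. Congruence preserves both $\mathcal D$ and $\rho$, and the lemma follows. □

We next enlarge Example 1 so that this criterion applies. Let $A_i\bullet X=b_i$ be the constraints of $P(r,\beta)$. Their degrees satisfy $w_i\le3/4$. Let $Z_j$, $j\in J$, be the null space basis matrices other than $E_{11}$, scaled to unit norm. Their degrees satisfy $1/2\le u_j<1$. Put

$$B=\{0\}\cup B',\qquad\mathcal I=\{(j,i):u_j<w_i\}.$$

The proof of Lemma 7 shows that $|\mathcal I|=\kappa(r)-r$. It also shows that, for each $(j,i)\in\mathcal I$, at least one of $Z_j$ and $A_i$ is a link, and $A_i$ does not involve $B'$.

**Lemma 10.** Let $N'$ and $N''$ be disjoint sets of new indices, and let $U_j\in\Re^{B\times N'}$ and $V_i\in\Re^{N'\times N''}$. Suppose that the family $(U_j)_{j\in J}$ is linearly independent, and that so is the family $(U_jV_i)_{(j,i)\in\mathcal I}$. Consider the problem of minimizing $X_{11}+\operatorname{tr}X_{N'N'}+\operatorname{tr}X_{N''N''}$ over $X\succeq0$ indexed by $\Lambda\cup N'\cup N''$, subject to

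$$\begin{gathered}A_i\bullet X_{\Lambda\Lambda}+2V_i\bullet X_{N'N''}=b_i\quad\text{for all }i,\\ X_{BN'}=\sum_{j\in J}(Z_j\bullet X_{\Lambda\Lambda})U_j,\qquad X_{BN''}=0.\end{gathered}\tag{18}$$

Its data lie in $\mathcal D$, have $\rho=2^r$, and satisfy the hypotheses of Lemma 9.

*Proof.* Extend $H$ by the identity on $N'\cup N''$. The constraint matrices $A_i^+$ in the first line of (18) have leading parts $A_i$. Those in the second line have leading parts of degree $1/2$, each involving a different entry in $B\times(N'\cup N'')$. So the data are in normal form.

The leading problem is strictly feasible. On the primal side, take $X_{\Lambda\Lambda}$ strictly feasible for $P(r,\beta)$, give $X_{BN'}$ its prescribed value, put a large multiple of the identity on $N'\cup N''$, and set the other entries to zero. On the dual side, take $\operatorname{Diag}(S,I)$ with $S$ strictly feasible for the dual of $P(r,\beta)$.

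By Lemma 3, the data lie in $\mathcal D$ and have exponent matrix $H$, so $\rho=2^r$. Also $C\notin M$, since otherwise $X(\nu)$ would be constant.

Let $Z_j^+$ be the symmetric matrix with block $Z_j$ at $\Lambda\times\Lambda$, block $U_j$ at $B\times N'$, its transpose at $N'\times B$, and zeros elsewhere. For $u<1$, the equations (18) show that $\operatorname{Null}(\mathbb A)\cap\mathcal S_{\le u}$ is spanned by:

- the $Z_j^+$ with $u_j\le u$;
- the $E_{sv}$ of degree at most $u$, where $2\le s\le r+1$ and $v\in N'\cup N''$.

The matrices $E_{sv}$ have degree at least $3/4$, and every $u_j$ is at least $1/2$. Hence $\mathcal T$ is spanned by the tensors $Z_j^+\otimes A_i^+$ with $(j,i)\in\mathcal I$, the $Z_j^+\otimes C$, and the $E_{sv}\otimes C$.

Consider a vanishing linear combination of the corresponding products. The $B\times N''$ block of $Z_j^+A_i^+$ is $U_jV_i$, while that block of the other products is zero. So the coefficients of the $Z_j^+A_i^+$ vanish. The $B\times N'$ block of $Z_j^+C$ is $U_j$, while that of $E_{sv}C=e_se_v^T$ is zero. So the coefficients of the $Z_j^+C$ vanish. The remaining matrices $e_se_v^T$ are independent. Multiplication is thus injective on $\mathcal T$. □

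**Theorem 5.** The following statements hold:

i) for all $n$ and $m$ and almost every $(\mathbb A,C)$, every $b$ with $(\mathbb A,b,C)\in\mathcal D$ gives $\log_2\rho\le r^*(m)\le(12m)^{1/3}$;

ii) for every $m\ge8$, there are an $n$ and a nonempty open set of pairs $(\mathbb A,C)$, each of which admits a $b$ with $(\mathbb A,b,C)\in\mathcal D$ and $\log_2\rho=r^*(m)-2$;

iii) for all $n$ and $m$ and almost every $\mathbb A$, every $(b,C)$ with $(\mathbb A,b,C)\in\mathcal D$ gives $\log_2\rho\le3n^{2/3}$;

iv) for every sufficiently large $n$, there are an $m$ and a nonempty open set of operators $\mathbb A$, each of which admits a pair $(b,C)$ with $(\mathbb A,b,C)\in\mathcal D$ and $\log_2\rho\ge n^{2/3}/4$.

*Proof.* A stratum with $c(\tau)>m$ has smaller dimension than the space of pairs $(\mathbb A,C)$, so its projection to that space has measure zero. Together with (17), this proves i).

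Similarly, almost every $\mathbb A$ occurs only in strata with $c(\tau)\le m+n(n+1)/2$. By **A1** this is at most $2n^2$, and $(24n^2)^{1/3}\le3n^{2/3}$. This proves iii).

For ii), take $r=r^*(m)-2\ge1$ and $\beta=1$. Let $N'$ be a copy of $J$, and let $N''$ be any finite set containing a copy of $\mathcal I$. Put

$$U_j=e_j^T,\qquad V_i=\sum_{j:(j,i)\in\mathcal I}e_je_{(j,i)}^T.$$

Then $U_jV_i=e_{(j,i)}^T$ for $(j,i)\in\mathcal I$, so Lemma 10 applies. The number of equations in (18) is $\binom{r+3}2-1+|N''|$. By the choice of $N''$, it can be any integer not less than $\kappa(r)+(r^2+3r+4)/2$. By (14), this threshold is below $\kappa(r+2)\le m$. Statement ii) now follows from Lemma 9.

For iv), let $r\ge1$, $g=\lceil\sqrt r\,\rceil$ and $h=r+2$, and take $\beta=|N'|=2gh$. Choose $g\times g$ matrices $K_j$ that are independent over the $r$ links $Z_j$ and zero for the other $j$. Choose $K'_i$ in the same way for the constraints.

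The set $J$ has at most $h^2$ elements, as does the set of constraints not involving $B'$. Choose independent families $(T_j)$ and $(T'_i)$ of $h\times h$ matrices indexed by these two sets, and put $T'_i=0$ for the remaining constraints. Using Kronecker products, define

$$U_j=\operatorname{Diag}(K_j\otimes I_h,\ I_g\otimes T_j),\qquad V_i=\operatorname{Diag}(I_g\otimes T'_i,\ K'_i\otimes I_h).$$

The $U_j$ are independent, and

$$U_jV_i=\operatorname{Diag}(K_j\otimes T'_i,\ K'_i\otimes T_j).$$

In a vanishing combination of these products over $\mathcal I$, the first block forces the coefficient of $(j,i)$ to vanish when $Z_j$ is a link. The second block does so when $A_i$ is a link. Every pair in $\mathcal I$ is of one of these two kinds, so Lemma 10 applies.

We may append zero columns to the $V_i$, so every order $n\ge r+1+6gh$ is obtained. This threshold is asymptotic to $6r^{3/2}$, and $6^{-2/3}>1/4$. For all large $n$ we may therefore take $r=\lceil n^{2/3}/4\rceil$, and iv) follows from Lemma 9. □

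Theorem 4 gives the exact largest ramification index in generic $k$-parameter families. The slowest convergence exponent in such families, and the largest ramification index for generic linear matrix inequalities in $m$ variables, are determined here only within a factor of four.
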